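\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{attcon}{Attainability Condition (AC)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Inventory Control with Modulated Demand and Monotone Dynamics:\\
A Short Proof of Myopic Optimality under Attainability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the periodic review inventory problem of Malladi, Erera, and White,
in which holding and shortage costs are convex and demand is driven by a
partially observed Markov chain. We assume their attainability condition, AC,
and non-decreasing inventory dynamics. When the reorder cost is $K=0$, their
main result states that the myopic base stock policy is optimal and describes
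the shape of the optimal cost function. We derive both from one identity: the
myopic policy always stocks the larger of the current base stock level and the
inventory that would remain had nothing ever been ordered. The proof is a single
forward induction, with no optimality equation, stopping time, or case
distinction, and it gives an explicit formula for the optimal cost over finite
and infinite horizons. The original assertion that this cost is convex needs a
further hypothesis. We give a counterexample, and we prove convexity for a class
of dynamics that includes all convex ones, in particular backlogging and lost
sales.
\end{abstract}

\section{Introduction}
We study a single item inventory system that is reviewed periodically and
replenished without delay. Demand depends on a hidden Markov chain, the
modulation process, about which the decision maker learns from past demands and
from additional observation data (AOD). For each belief $x$ about the hidden
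state there is a stock level $s^*(x)$ that minimizes the expected cost of the
current period. The myopic policy raises the inventory to this level whenever it
is lower. Malladi, Erera, and White \cite[Proposition~1]{MEW} showed that this
policy is optimal if there is no reorder cost, the inventory dynamics are
non-decreasing, and an attainability condition (AC) holds. They also stated that
the optimal cost, as a function of the initial inventory, is constant below
$s^*(x)$, non-decreasing, and convex.

Our proof compares every policy with the policy that never orders. Let $u_t$ be
the inventory of the latter at epoch $t$, and let $x_t$ be the belief. No policy
can hold less than $u_t$. Under AC the myopic policy holds exactly
$\max\{s^*(x_t),u_t\}$, which is the cheapest level not below $u_t$. The myopic
policy is therefore best in each period separately, and the shape of the optimal
cost can be read off term by term.

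The paper is organized as follows. Section~\ref{sec2} describes the model and
AC. Section~\ref{sec3} treats the case $K=0$ and contains the main result. We
obtain myopic optimality, constancy below $s^*(x)$, and monotonicity under the
hypotheses of \cite{MEW}, for every initial inventory and every horizon.
Convexity is false under those hypotheses alone (Example~\ref{eg1}), and it is
the one assertion for which we add a hypothesis. Convex dynamics suffice, and so
does a weaker condition that is also necessary in a family of deterministic
instances.

Section~\ref{sec4} is a supplement that the main proof does not use. For $K>0$,
again with AC and non-decreasing dynamics, it uses $u_t$ to recover the optimal
$(s,S)$ policies of \cite{MEW} and the bounds on their parameters.
Section~\ref{sec5} concludes. The proofs are in the Appendix and rely on no
cited result.

\subsection{Literature Review}
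We group earlier work by reorder cost and, within each group, by method of
proof. Our accounts of the arguments in the papers published before 2010 are
from memory.

\subsubsection{The $K=0$ case}
One method is backward induction. The proof in \cite{MEW} carries the structure
of the cost function through the optimality equation. It separates inventories
above and below $s^*(x)$, matches an upper and a lower estimate in each case,
and relies on convergence of value iteration for the infinite horizon. Recent
treatments of independent demand also argue by backward induction; see Liu et
al.\ \cite[Theorem~1]{Liu} for myopic optimality and Qin et al.\
\cite[Lemma~1]{Qin} for monotonicity and convexity.

The other method compares policies period by period along each demand path. This
idea and the attainability condition are both due to Veinott \cite{V65}, whose
work is the closest to ours. When the initial inventory is at most the base
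stock level, his argument is immediate, since the unconstrained minimum is
attained in every period, and ours reduces to it. For a larger initial
inventory, the classical argument splits the path at the first epoch at which
the base stock level can be reached and uses a different comparison on each
part. Ignall and Veinott \cite{IV} treated arbitrary initial inventories with
several products. Sobel \cite{Sobel} extended the method to Markov decision
processes, and Bishop and White \cite{BW} gave a version with a partially
observed modulation process.

What we add is the use of identity \eqref{key} below. It replaces the two parts
of the path by one expression, and it yields the properties of the cost function
along with the optimal policy, so that no backward induction is needed for them
either. The identity is elementary. Under backlogging it is a special case of
the familiar unrolling of Lindley's recursion. The related observation that no
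policy can avoid the holding cost of the initial stock appears in the cost
accounting of Levi et al.\ \cite{LPRS}.

\subsubsection{The $K>0$ case}
Scarf \cite{Scarf} established the optimality of $(s,S)$ policies through
$K$-convexity, and Veinott and Wagner \cite{VW} bounded their parameters. The
analysis in \cite{MEW} follows these two papers. Section~\ref{sec4} follows
Veinott \cite{V66}, who replaced $K$-convexity by two comparison inequalities
under an attainability condition. The inequalities and the deduction from them
are his. We only verify them for the present model, using $u_t$.

\section{Problem Description and Preliminary Results}\label{sec2}
We define the problem in Section~\ref{sec21} and express its cost through
beliefs in Section~\ref{sec22}. Sections~\ref{sec23} and~\ref{sec24} concern the
single period cost and AC. We write $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. A
function $g$ on $\Z$ is convex if $2g(s)\le g(s-1)+g(s+1)$ for all $s$.

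\subsection{Problem Definition}\label{sec21}
The modulation state $\mu_t$, the demand $d_t$, and the AOD observation $z_t$
take finitely many values. Whatever the past and the actions, they evolve
according to matrices $P(d,z)$ with entries
\[
P_{ij}(d,z)=\Pr(d_{t+1}=d,\ z_{t+1}=z,\ \mu_{t+1}=j\mid \mu_t=i).
\]
The distribution of $\mu_0$ is a given row vector $x$, and the initial inventory
is a given integer $s$. A \emph{policy} selects integer stock levels
$y_0,y_1,\dots$, where $y_t$ is a function of the history
$(d_1,z_1,\dots,d_t,z_t)$, subject to
\[
y_t\ge s_t,\qquad s_0=s,\qquad s_{t+1}=f(y_t,d_{t+1}).
\]
Past inventories and orders are themselves functions of the history, so a policy
may use them. The function $f$ is integer valued. Backlogging is $f(y,d)=y-d$,
and lost sales is $f(y,d)=(y-d)^+$.

Period $t$ costs $c(y_t,d_{t+1})$, discounted by $\beta^t$ with $0\le\beta<1$.
For each $d$, the function $c(y,d)$ is convex in $y$ and tends to $\infty$ as
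$|y|\to\infty$. It is thus bounded below, and after adding a constant we may
take $c\ge0$. All sums of costs are then well defined in $[0,\infty]$. The
piecewise linearity assumed in \cite{MEW} will not be needed. Until
Section~\ref{sec4} there is no reorder cost.

\subsection{The POMDP Model}\label{sec22}
The problem is a partially observed Markov decision process (POMDP). With
$\underline1$ a column of ones, put
\[
\sigma(d,z,x)=xP(d,z)\underline1,\qquad
\lambda(d,z,x)=\frac{xP(d,z)}{\sigma(d,z,x)},\qquad
L(x,y)=\sum_{d,z}\sigma(d,z,x)\,c(y,d).
\]
Observations of probability zero are disregarded throughout. The beliefs $x_0=x$
and $x_{t+1}=\lambda(d_{t+1},z_{t+1},x_t)$ are the same for all policies. A
history has probability $xP(d_1,z_1)\cdots P(d_t,z_t)\underline1$, so given the
history the next observation has distribution $\sigma(\cdot,\cdot,x_t)$. Hence
$\E\,c(y_t,d_{t+1})=\E\,L(x_t,y_t)$, and the optimal cost over
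$n\in\{0,1,\dots,\infty\}$ periods is
\begin{equation}\label{value}
v_n(x,s)=\inf_{\text{policies}}\ \E\sum_{0\le t<n}\beta^tL(x_t,y_t).
\end{equation}
Conditioning on the first observation shows that, for finite $n$, these are the
value iterates from $v_0=0$ considered in \cite{MEW}. We work directly with
\eqref{value}.

\subsection{$L(x,y)$ Analysis}\label{sec23}
The function $L(x,\cdot)$ is convex and tends to $\infty$ in both directions.
Let $s^*(x)$ be its smallest integer minimizer, and define
\[
\ell(x,s)=L\big(x,s^*(x)\vee s\big).
\]
We need two standard facts about convex functions.

\begin{lemma}\label{lem1}
(i) $\ell(x,s)=\min_{y\ge s}L(x,y)$, and $\ell(x,s)$ is non-decreasing and
convex in $s$.
(ii) If $g:\Z\to\mathbb R$ and $u:\Z\to\Z$ are non-decreasing and convex, then
so is $g\circ u$.
\end{lemma}

We remark that $s^*$ is explicit when $c(y,d)=p(d-y)^++h(y-d)^+$ with $p,h>0$
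and the demand values $d^1<\dots<d^M$ are integers. Let
$F(x,y)=\sum_{d\le y}\sum_z\sigma(d,z,x)$. Then
$L(x,y+1)-L(x,y)=(p+h)F(x,y)-p$. So $s^*(x)$ is a demand value, and it equals
$d^m$ exactly when
\[
F(x,d^m-1)<\frac{p}{p+h}\le F(x,d^m).
\]
This is the newsvendor rule. Since $F$ is linear in $x$, it describes each
region of constant base stock level by two linear inequalities, as noted in
\cite{MEW}.

\subsection{Definition of the Attainability Condition (AC)}\label{sec24}
\begin{attcon}
$f(s^*(x),d)\le s^*(\lambda(d,z,x))$ whenever $\sigma(d,z,x)>0$.
\end{attcon}
Write $b_t=s^*(x_t)$ for the base stock level at epoch $t$. Along every history,
AC gives $f(b_t,d_{t+1})\le b_{t+1}$.

\section{When AC Holds}\label{sec3}
\subsection{Main Result}
The stock levels $\hat y_t$ of the myopic policy and $u_t$ of the policy that
never orders are
\begin{align*}
\hat y_0&=b_0\vee s, & \hat y_{t+1}&=b_{t+1}\vee f(\hat y_t,d_{t+1}),\\
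u_0&=s, & u_{t+1}&=f(u_t,d_{t+1}).
\end{align*}
The following result is proved in Appendix~A2.

\begin{proposition}\label{prop1}
Suppose that AC holds and that $f(y,d)$ is non-decreasing in $y$ for each $d$.
Then, from every initial state $(x,s)$ and along every history,
\begin{equation}\label{key}
\hat y_t=b_t\vee u_t\qquad\text{for all }t.
\end{equation}
Moreover, for every horizon $n\le\infty$:
\begin{description}
\item[(i)] The myopic policy is optimal, and
\begin{equation}\label{formula}
v_n(x,s)=\E\sum_{0\le t<n}\beta^t\,\ell(x_t,u_t).
\end{equation}
\item[(ii)] $v_n(x,s)=v_n(x,s^*(x)\vee s)$, and $v_n(x,s)$ is non-decreasing in
$s$.
\item[(iii)] If $f(y,d)$ is also convex in $y$ for each $d$, then $v_n(x,s)$ is
convex in $s$.
\end{description}
\end{proposition}

For a backlogging system that satisfies AC, formula \eqref{formula} reads
\[
v_n(x,s)=\E\sum_{0\le t<n}\beta^t
L\big(x_t,\ s^*(x_t)\vee(s-d_1-\dots-d_t)\big).
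\]

We remark that the proof uses AC only to obtain \eqref{key}. If $f$ is
non-decreasing but AC fails, the right side of \eqref{formula} is still a lower
bound on $v_n$. It is at least as large as the bound
$\E\sum_{t<n}\beta^tL(x_t,b_t)$ of \cite[Section~4.1]{MEW}.

\subsection{Convexity Analysis}
Proposition~1 of \cite{MEW} asserts convexity of $v_n$ with no convexity
assumption on $f$. Part (iii) covers backlogging and lost sales, the two
dynamics named in that paper. The next example shows that the assertion fails in
general.

\begin{example}\label{eg1}
Take one modulation state, demand always equal to $1$, $c(y,d)=|y-d|$, and
$\beta>0$. Let $f(y,d)=\min\{y-d,2\}$, so that at most two units can be carried
over. Then $f$ is non-decreasing, $L(y)=|y-1|$ is piecewise linear, and $s^*=1$.
AC holds because $f(1,1)=0$. We have $\ell(s)=(s-1)^+$, $u_1=\min\{s-1,2\}$, and
$u_t\le1$ for $t\ge2$. For $2\le n\le\infty$, formula \eqref{formula} gives
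\[
v_n(2)=1,\qquad v_n(3)=2+\beta,\qquad v_n(4)=3+\beta.
\]
Thus $2v_n(3)>v_n(2)+v_n(4)$, and $v_n$ is not convex.
\end{example}

The hypothesis in (iii) can nevertheless be weakened, because values of $f$
below the next base stock level do not matter.

\begin{proposition}\label{prop2}
Suppose that AC holds and that $f(y,d)$ is non-decreasing in $y$ for each $d$.
Consider the condition
\begin{equation}\label{C}
y\mapsto s^*(\lambda(d,z,x))\vee f(y,d)\ \text{ is convex whenever }
\sigma(d,z,x)>0.
\end{equation}
\begin{description}
\item[(i)] If \eqref{C} holds, then $v_n(x,s)$ is convex in $s$ for all $x$ and
all $n\le\infty$.
\item[(ii)] If there is one modulation state, demand is a constant integer,
$c(y,d)=|y-d|$, and $\beta>0$, then $v_2$ is convex only if \eqref{C} holds.
\end{description}
\end{proposition}

\section{Reorder Cost Case}\label{sec4}
We now charge an additional $K>0$ in each period with $y_t>s_t$. Let $v^K_n$ be
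the optimal cost over $n\le\infty$ periods, and put
\[
G_n(x,y)=L(x,y)+\beta\sum_{d,z}\sigma(d,z,x)\,
v^K_n\big(\lambda(d,z,x),f(y,d)\big).
\]
A policy consists of a first level and a freely chosen continuation for each of
the finitely many first observations. Hence, with $\infty+1=\infty$,
\begin{equation}\label{bellman}
v^K_{n+1}(x,s)=\inf_{y\ge s}\big\{K\,\mathbf 1_{\{y>s\}}+G_n(x,y)\big\}.
\end{equation}
The second inequality below comes from taking a maximum with $u_t$, as in
\eqref{key}.

\begin{lemma}\label{lem2}
Suppose that AC holds and that $f(y,d)$ is non-decreasing in $y$ for each $d$.
Let $s\le s'$ and $n\le\infty$. Then
(i) $v^K_n(x,s)\le K+v^K_n(x,s')$, and
(ii) $v^K_n(x,s')\le v^K_n(x,s)$ if $s'\le s^*(x)$.
\end{lemma}

Following \cite{VW,MEW}, let $L^*(x)=L(x,s^*(x))$ and define the integers
\begin{align*}
\underline r(x)&=\min\{y: L(x,y)\le L^*(x)+K\},\\
\overline r(x)&=\min\{y: L(x,y)\le L^*(x)+(1-\beta)K\},\\
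\overline S(x)&=\min\{y\ge s^*(x): L(x,y)\ge L^*(x)+\beta K\}.
\end{align*}

\begin{proposition}\label{prop3}
Suppose that AC holds and that $f(y,d)$ is non-decreasing in $y$ for each $d$.
For all $x$ and $n\le\infty$, the function $G_n(x,\cdot)$ has a smallest
minimizer $S_n(x)$, and there is a smallest integer $r_n(x)$ with
$G_n(x,r_n(x))\le K+G_n(x,S_n(x))$. With $n+1$ periods remaining, it is optimal
to order up to $S_n(x)$ if $s<r_n(x)$ and to order nothing otherwise. Further,
\[
\underline r(x)\le r_n(x)\le\overline r(x)\le s^*(x)\le S_n(x)\le\overline S(x).
\]
\end{proposition}

For $n=\infty$ this $(s,S)$ policy is stationary. We do not address the
$K$-convexity of $v^K_n$ or the partitions of the belief space that \cite{MEW}
describes for $K>0$.

\section{Conclusions}\label{sec5}
With $K=0$, non-decreasing dynamics, and AC, the myopic stock level is the
maximum of the base stock level and the inventory left by never ordering. This
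identity shows that the myopic policy is optimal for all horizons and initial
inventories, and it expresses the optimal cost as a sum of single period terms.
The sum is non-decreasing in the initial inventory. It is convex when the
dynamics are convex, but need not be convex otherwise. Under the same
monotonicity and attainability assumptions, a maximum with the never-order
inventory also supplies the comparison needed in Veinott's argument for $(s,S)$
policies when $K>0$.

\section*{Appendix}
\subsection*{A1\quad Proof of Result in Section~\ref{sec2}}
\begin{proof}[Proof of Lemma~\ref{lem1}]
(i) The increments $L(x,y+1)-L(x,y)$ are non-decreasing in $y$, negative for
$y<s^*(x)$, and non-negative for $y\ge s^*(x)$. So $s^*(x)\vee s$ minimizes
$L(x,y)$ over $y\ge s$. The increments of $\ell(x,\cdot)$ are the positive parts
of those of $L(x,\cdot)$, and hence are non-negative and non-decreasing.

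(ii) Monotonicity is clear. Extend $g$ to $\mathbb R$ by linear interpolation,
which keeps it non-decreasing and convex. Then
\[
2g(u(s))\le 2g\Big(\frac{u(s-1)+u(s+1)}2\Big)\le g(u(s-1))+g(u(s+1)).\qedhere
\]
\end{proof}

\subsection*{A2\quad Proofs of Results in Section~\ref{sec3}}
\begin{proof}[Proof of Proposition~\ref{prop1}]
Fix a history and any policy $(y_t)$. We claim that $y_t\ge u_t$ and
$\hat y_t=b_t\vee u_t$ for all $t$. Both hold at $t=0$. If they hold at $t$,
then, since $f$ is non-decreasing and so preserves maxima,
\begin{align*}
y_{t+1}&\ge f(y_t,d_{t+1})\ge f(u_t,d_{t+1})=u_{t+1},\\
\hat y_{t+1}&=b_{t+1}\vee f(b_t,d_{t+1})\vee f(u_t,d_{t+1})=b_{t+1}\vee u_{t+1},
\end{align*}
where the last equality is AC. This proves the claim. By Lemma~\ref{lem1}(i),
\[
L(x_t,\hat y_t)=\ell(x_t,u_t)=\min_{y\ge u_t}L(x_t,y)\le L(x_t,y_t).
\]
Multiplying by $\beta^t$, summing over $t<n$, and taking expectations gives (i).

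The myopic levels depend on $s$ only through $\hat y_0=s^*(x)\vee s$, so
$v_n(x,s)=v_n(x,s^*(x)\vee s)$. As a function of $s$, the term $\ell(x_t,u_t)$
is the composition of $f(\cdot,d_1),\dots,f(\cdot,d_t)$ and $\ell(x_t,\cdot)$.
By Lemma~\ref{lem1} it is non-decreasing, and it is convex if $f$ is. Formula
\eqref{formula} adds such terms with non-negative weights that do not depend on
$s$, which gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
(i) By \eqref{key}, $\ell(x_t,u_t)=\ell(x_t,\hat y_t)$. As a function of $s$,
this is the composition of $s\mapsto b_0\vee s$, the maps
$y\mapsto b_k\vee f(y,d_k)$ for $1\le k\le t$, and $\ell(x_t,\cdot)$. Under
\eqref{C} all of these are non-decreasing and convex. Now apply
Lemma~\ref{lem1}(ii) and \eqref{formula}.

(ii) Let $d$ be the demand, so that $s^*=d$, and put $g(s)=(f(s,d)-d)^+$.
Condition \eqref{C} says that $g$ is convex, and \eqref{formula} gives
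$v_2(s)=(s-d)^++\beta g(s)$. For $s\le d$, AC and monotonicity give $g(s)=0$, so
$2g(s)\le g(s-1)+g(s+1)$. For $s\ge d+1$, the function $(\,\cdot-d)^+$ is affine
on $\{s-1,s,s+1\}$, so the same inequality follows from the convexity of $v_2$.
\end{proof}

\subsection*{A3\quad Proofs of Results in Section~\ref{sec4}}
\begin{proof}[Proof of Lemma~\ref{lem2}]
(i) The levels of any policy from $s'$ are feasible from $s$, at the price of at
most one more order, placed at epoch $0$.

(ii) Let $u_t$ be the never-order inventory started from $s'$. Since
$u_0\le b_0$, AC and induction give $u_t\le b_t$ for all $t$. Take any policy
$(y_t)$ from $s$, with inventories $s_t$, and use the levels $y'_t=y_t\vee u_t$
from $s'$. Because $f$ preserves maxima, the resulting inventories are
$s'_t=s_t\vee u_t$. Thus $y'_t\ge s'_t$, with equality whenever $y_t=s_t$. So
the new policy is feasible and orders only when the old one does. Also, either
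$y'_t=y_t$ or $y_t<y'_t\le b_t$, and therefore $L(x_t,y'_t)\le L(x_t,y_t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop3}]
Fix $n$ and $x$, drop them from the notation, and write $b=s^*(x)$. If
$y\le y'$, then $f(y,d)\le f(y',d)$. If also $y'\le b$, then
$f(y',d)\le s^*(\lambda(d,z,x))$ by AC. Lemma~\ref{lem2} therefore gives
\begin{align}
G(y)&\le G(y')+L(y)-L(y')+\beta K &&\text{for } y\le y',\label{Ga}\\
G(y)&\ge G(y')+L(y)-L(y') &&\text{for } y\le y'\le b.\label{Gb}
\end{align}
The value $G(b)$ is finite, because AC makes the levels $y_t=b_t$ feasible from
$b$ and they cost at most $K+\max_d c(0,d)$ per period. By \eqref{Ga}, $G$ is
finite on $y\le b$. Since $G\ge L$, the function $G$ tends to $\infty$ in both
directions, so $S$ and $r$ exist. By \eqref{Gb}, $G$ is strictly decreasing on
$y\le b$, and hence $S\ge b$.

We first check the bounds. Clearly $\overline r\le b$. Inequality \eqref{Ga} at
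$(\overline r,S)$, with $L(S)\ge L(b)$, gives $G(\overline r)\le G(S)+K$, so
$r\le\overline r$. Inequality \eqref{Gb} at $(r,b)$ gives
$L(r)-L(b)\le G(r)-G(b)\le K$, so $\underline r\le r$. If $S>\overline S$, then
$L(S)\ge L(b)+\beta K$, and \eqref{Ga} at $(b,S)$ gives $G(b)\le G(S)$ with
$b<S$. This contradicts the choice of $S$.

We next check that the stated rule attains the infimum in \eqref{bellman}. If
$s<r$, then $s<S$ and $G(s)>K+G(S)$, so ordering up to $S$ is best. If
$r\le s\le b$, then $G(s)\le G(r)\le K+G(S)$, so not ordering is best. If $s>b$,
then \eqref{Ga} gives $G(s)\le K+G(y)$ for all $y\ge s$, so not ordering is
again best.

For a finite horizon, iterating \eqref{bellman} shows that the rule has cost
$v^K_{n+1}$. For the infinite horizon, iterate \eqref{bellman} $k$ times and
drop the non-negative remainder. The expected cost of the first $k$ periods
under the rule is then at most $v^K_\infty(x,s)$, and letting $k\to\infty$ shows
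that the rule is optimal.
\end{proof}

\end{document}
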